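# A Line of Fixed Points and the Freezing Transition in Marginal Burgers Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time limits of decaying potential Burgers turbulence, in any dimension $d$ and uniformly in the viscosity, for Gaussian data whose energy spectrum at small $k$ is $k^n$ times an arbitrary slowly varying function, with $1\le n<d+1$. Away from $k=0$ the spectral density need only be locally Lipschitz and decay fast enough, together with its gradient. The limits form a two-parameter family built from Gaussian multiplicative chaos. An explicit scale-dependent freezing temperature selects the limit and gives the energy decay law. The marginal exponent $n=1$ is not a single universality class: at zero viscosity it contains a line of distinct self-similar limits joining Kida's solution to the logarithmic one. We find the exact domains of attraction of the interior points of this line. The freezing transition and the energy formula predicted by Fyodorov, Le Doussal and Rosso follow as a special case.

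---

The Burgers equation $\partial_t v+(v\cdot\nabla)v=\nu\nabla^2v$ with a random gradient initial velocity is a basic model for asking which features of the initial data survive in decaying turbulence [1]. For Gaussian data with energy spectrum $E_0(k)\sim k^n$ at small $k$, the accepted picture has two regimes. For $n<1$ the large scales of the data govern the evolution. For $n>1$ one finds Kida's Poissonian solution, with energy of order $1/(t\sqrt{\ln t})$ [2,3]; rigorous results for weakly dependent potentials are in [4]. Fyodorov, Le Doussal and Rosso [5] examined the border $n=1$ for a logarithmically correlated potential on the line. Using replicas, they predicted a freezing transition at positive viscosity and an energy of order $1/t$. Freezing of the Gibbs measure has since been proved for star-scale invariant fields and planar free fields [6]. Convergence of the maximum is known for a class of covariances within a bounded distance of a logarithm [7]. These results leave open how Kida's solution is joined to the logarithmic one, and whether the exponent $n=1$ determines the long-time limit.

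We show that it does not, and we describe all the limits that arise for regularly varying spectra at $n=1$. The closest precedents concern fields with a prescribed variance profile. There the leading order is governed by a concave hull [8]. A subcritical martingale appears in the weakly correlated regime, both for branching Brownian motion [9] and for the planar free field [10], and the critical martingale appears for branching Brownian motion with decreasing variance [11]. Extremes of related fields with vanishing variance profiles are studied in [12]. Burgers universality classes for one-sided Lévy data were classified in [13]. Under our hypotheses there is no limiting profile, and the data are too imprecise to locate the maximum within its fluctuations. We therefore do not compute its position. We show instead that the intensity of high peaks is log-concave, determine its logarithmic slope by an induction over scales, and prove that this slope alone fixes the limit.

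We start from the Cole–Hopf representation. Let $v(x,0)=\nabla V(x)$, where $V$ is a centred Gaussian field on $\mathbb R^d$ with stationary increments and
$$\mathbb E(V(x)-V(0))^2=\int|e^{ikx}-1|^2S(k)\,dk .$$
With $T=2\nu$,
$$v(x,t)=-T\nabla\ln\int \exp\Big(-\frac1T\Big[\frac{|x-y|^2}{2t}+V(y)\Big]\Big)dy ,$$
and at $T=0$ we take the limit of this formula. We make two assumptions.

* **(A1)** $S$ is even and locally Lipschitz on $\mathbb R^d\setminus\{0\}$, and $S+|\nabla S|=O(|k|^{-p})$ at infinity for some $p>d+2$.
* **(A2)** $S(k)\sim \ell(1/|k|)/(\Omega_d|k|^d)$ as $k\to0$. Here $\Omega_d$ is the area of the unit sphere, and $\ell$ is regularly varying of index $1-n$ with $1\le n<d+1$. We also allow Kida's case, in which $S$ has a finite positive limit at $0$ and $\ell(L)\propto L^{-d}$.

Thus $\ell(L)$ is the variance of $V$ per unit of $\ln L$. Define the *freezing temperature at scale $L$* by
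$$T_c(L)^2=\sup_{r\ge1}\ \frac1{2dr}\int_{1/L\le|k|\le e^r/L}S(k)\,dk, \tag{1}$$
and put
$$\Theta=\max(T,T_c(L)),\qquad t_L=\frac{L^2}{\Theta},\qquad g_L=\frac{\ell(L)}{2d\,\Theta^2},\qquad m_L=\frac T\Theta .$$
The rescaled velocity is $v_L(x,\tau)=(t_L/L)\,v(Lx,t_L\tau)$.

To describe the limits, fix a smooth radial function $\chi\ge0$ supported in $|x|\le1/4$, with $\chi(0)=1$ and $\chi(x)=\int e^{ikx}\tilde\chi(k)dk$, where $\tilde\chi\ge0$. Let $\mathsf X_u$ be the Gaussian field with
$$\mathbb E\,\mathsf X_u(y)\mathsf X_{u'}(y')=\int_0^{u\wedge u'}\chi(e^s(y-y'))\,ds .$$
Let $\mathsf X^+$ be the independent sum of the corresponding layers with $s<0$, each with its value at the origin subtracted. For $g\in[0,1]$ put $\gamma=\sqrt{2dg}$ and $\gamma_c=\sqrt{2d}$.

We use the following facts about multiplicative chaos, all valid almost surely as $u\to\infty$ [14,15].

* For $g<1$, the measures $e^{\gamma\mathsf X_u-\gamma^2u/2}dy$ converge to a measure $M^0$ of full support.
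* For $g=1$ they converge to zero, while $(\gamma_cu-\mathsf X_u)e^{\gamma_c\mathsf X_u-du}dy$ converges to a measure $M^0$ of full support.
* On each cube $Q$, we have $\sup_Q(\mathsf X_u-\gamma_cu)\to-\infty$.

Set $M=e^{\gamma\mathsf X^+}M^0$. Given $M$, let $(y_i,z_i)$ be a Poisson process of intensity $M(dy)e^{-z}dz$. Define
$$\Psi(h)=\begin{cases}\max_i\,(z_i+h(y_i)),&m=0,\\ m\ln\sum_ie^{(z_i+h(y_i))/m},&0<m<1,\\ \ln\int e^h\,dM,&m=1.\end{cases}$$
The middle case is an atomic chaos of the kind constructed in [16]. With $h_{x,\tau}(y)=-|x-y|^2/2\tau$, the limiting velocity is
$$U_{g,m}(x,\tau)=-\nabla_x\Psi(h_{x,\tau}).$$

**Theorem 1.** *Assume (A1) and (A2). Let $L\to\infty$, with arbitrary $T=T_L\ge0$, along a sequence on which $(g_L,m_L)\to(g,m)$. Then $(g,m)\in[0,1]^2$, and $v_L\to U_{g,m}$ in finite-dimensional distributions, with all moments. The disorder-averaged Gibbs measure of $y/L$ at $x=0$, $t=t_L$ converges weakly to*
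$$\mathbb E\left[\frac{e^{-|y|^2/2}M(dy)}{\int e^{-|y'|^2/2}M(dy')}\right], \tag{2}$$
*which does not depend on $m$. As $L\to\infty$, uniformly in $T\ge0$,*
$$\mathbb E|v(x,t_L)|^2=\frac{d\,\Theta}{t_L}\,\big(1+g_L-m_L+o(1)\big). \tag{3}$$

**Theorem 2.** *Assume (A1) and (A2), with $n=1$ and $T=0$.*

1. *The laws of $U_{g,0}$, $0\le g\le1$, are pairwise distinct, even up to rescaling of space and time. Hence $v_L$ converges in law if and only if $g_L$ converges.*
2. *If $s\mapsto\ell(e^s)$ is regularly varying of index $\alpha-1$, then $v_L\to U_{g,0}$ with $g=\min(\max(\alpha,0),1)$.*
3. *If $v_L\to U_{g,0}$ with $0<g<1$, then $s\mapsto\ell(e^s)$ is regularly varying of index $g-1$.*

For example, if $\ell(L)\sim A(\ln L)^{\alpha-1}$ with $0<\alpha\le1$, the inviscid energy is
$$\mathbb E|v(x,t)|^2\sim(1+\alpha)\sqrt{\frac{dA}{2\alpha}}\ \frac{(\tfrac12\ln t)^{(\alpha-1)/2}}{t}.$$

We now turn to the proofs, using three standard tools. Constants $c,C$ do not depend on $L$ or on the depths introduced below.

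* **Gaussian bounds** [17]. Suppose a centred Gaussian field has variance at most $\sigma^2$ and gradient variance at most $b^2\sigma^2$. On a cube of side $\rho$, its expected supremum norm is at most $\sigma(\sqrt{2d\ln_+(b\rho)}+C)$, and its expected oscillation is at most $C\sigma b\rho$. Both quantities have Gaussian concentration, on the scales $\sigma$ and $C\sigma b\rho$ respectively.
* **Prékopa's theorem** [18]. Marginals of log-concave functions are log-concave. By finite-dimensional approximation this applies to integration against a Gaussian field.
* **Hypercontractivity** [19]. Suppose that all correlation coefficients between two jointly Gaussian linear spaces are at most $\varepsilon\le1/3$. If $f_1,f_2$ are functions of the respective spaces with values in $[0,1]$, then $\mathbb Ef_1f_2\le(\mathbb Ef_1\,\mathbb Ef_2)^{3/4}$ and $|\mathrm{Cov}(f_1,f_2)|\le\varepsilon$.

We also use the theorems of Potter and Karamata on regular variation [20].

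The first step is to split the potential into layers. We may take $\ell$ continuous and positive on $[1,\infty)$. Put
$$S_\flat=c_0(1+|\cdot|^2)^{-p/2}*\tilde\chi,\qquad S^*(k)=S_\flat(k)+c_1\int_1^\infty\ell(b)\,b^d\tilde\chi(bk)\,\frac{db}b .$$
The covariance with spectrum $S_\flat$ vanishes for $|x|\ge1/4$. Moreover $S_\flat\asymp(1+|k|)^{-p}$ and $|\nabla S_\flat|\le CS_\flat$. By regular variation we can choose the constants so that $R=S/S^*$ tends to $1$ at the origin. This requires $c_1=1$ when $n=1$, and we take $c_1=0$ in Kida's case. The function $R$ is bounded, and it is Lipschitz outside each neighbourhood of the origin.

Writing $S=RS^*$ expresses $X(y)=-V(Ly)/\Theta$, up to a random additive constant, as a sum of independent stationary layers. There is one layer for each $b\ge1$, to which we assign the *depth* $u=\ln(L/b)$, and a bottom layer coming from $S_\flat$. Let $X^+$ be the sum of the layers of negative depth, each with its value at the origin subtracted.

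Put $N=\ln L$. In all the other layers replace $R$ by $R_N=R+N^{-4}$. This adds a small field $X^{\rm aux}$. After this change, let $X_u$ be the sum of the layers with depth in $[0,u]$, and let $X^{(u)}$ be the sum of all deeper layers, including the bottom one. Thus we may take
$$X=X^++X_u+X^{(u)}-X^{\rm aux}.$$
Write $\Sigma(u)=\operatorname{Var}X_u(0)$, $\Sigma_{\rm tot}=\operatorname{Var}X^{(0)}(0)$ and $N_*=N-5\ln N$.

**Lemma 1.** *We have $g\le1$, and the following hold.*

(a) *For fixed $r$, $(X^+,X_r)$ converges in law, locally uniformly, to $\gamma(\mathsf X^+,\mathsf X_r)$. The variable $\sup|X^+(y)|/(1+|y|^{3/2})$ has bounded moments. The variable $\sup|X^{\rm aux}(y)|/(1+|y|)$ tends to zero with all moments.*

(b) *The gradient variance of $X_{u'}-X_u$ is at most $Ce^{2u'}$ times its variance. For $X^{(u)}$ the corresponding factor is $CL^2$.*

(c) *Fix $r$ and $\epsilon>0$. For large $L$,*
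$$\Sigma(u)-\Sigma(r)\le2d(1+\epsilon)(u-r)\quad(r\le u\le N),\qquad \Sigma_{\rm tot}-\Sigma(r)\le2d(1+\epsilon)(N-r).$$

(d) *If $m<1$, there are $r_L\to\infty$ such that, for fixed $u$, the part of $X^{(u)}$ with frequencies at most $e^{r_L}$ has variance at least $(2d-o(1))r_L$.*

(e) *For $u\le N_*$, the Gaussian spaces spanned by $X^{(u)}$ on two sets at distance at least $e^{-u}/2$ have correlation at most $\varepsilon_L$, where $\varepsilon_L\to0$.*

*Proof.* Let $\mathcal B(r)$ be the integral in (1) divided by $\Theta^2$, so that $\mathcal B(r)\le2dr$ for $r\ge1$. Since $\Theta^2\ge c/N$, we have $g=0$ unless $n=1$. In all cases $\mathcal B(r)\to\gamma^2r$ locally uniformly, so $g\le1$.

The layer at depth $u\ge0$ has spectral density
$$c_1\Theta^{-2}\ell(Le^{-u})\,R_N(k/L)\,e^{-du}\tilde\chi(e^{-u}k),$$
and the same formula with $R$ holds for $u<0$. The prefactor $c_1\Theta^{-2}\ell(Le^{-u})$ tends to $\gamma^2$ locally uniformly, and it is at most $Ce^{|u|}$ for $u<0$. The function $R_N$ is bounded, and is bounded below near $0$. Hence the variance of each layer is comparable to its value with $R_N$ replaced by $1$. This gives (b), the convergence in (a), and a bounded gradient variance for $X^+$. The Gaussian bounds then give the estimate on $X^+$.

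To bound $\Sigma(u)$, split the frequencies into three ranges, with $w\ge1$ fixed.

* Frequencies below $1$ contribute at most $C$, by Karamata's theorem.
* Frequencies above $e^{u+w}$ contribute at most $Ce^{-2w}\Sigma(u)$, by (b).
* The rest contribute at most $\mathcal B(u+w)+CN^{-4}\Sigma(u)$.

Thus $\Sigma(u)\le2d(1+\epsilon)u+C_\epsilon$ for every $\epsilon$. The same argument applies to $\Sigma_{\rm tot}$ with $u=N$. Since $\Sigma'(u)\to\gamma^2\le2d$ locally uniformly, (c) follows. In particular $X^{\rm aux}$ has variance $O(N^{-3})$ and gradient variance $O(L^2N^{-3})$, which completes (a).

If $m<1$, then $\Theta=T_c(L)$ for large $L$, so there are $r_L$ with $\mathcal B(r_L)/2dr_L\to1$. We may take $r_L\to\infty$: bounded near-maximizers force $\gamma^2=2d$, and then any sufficiently slowly growing sequence works. The fields $X^+$ and $X_u$ carry bounded variance at frequencies above $1$. This proves (d).

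For (e) we use the classical approximation argument for spectral densities [21]. Let $\tilde R$ be the convolution of $R_N$ with $N^{5d}\tilde\chi(N^5\,\cdot)$. Then $\sup|\tilde R/R_N-1|\to0$. Near the origin this follows from $R\to1$. On $|k|\ge\delta$ it follows from $|\tilde R-R_N|\le C_\delta N^{-5}$ and $R_N\ge N^{-4}$. Replacing $R_N$ by $\tilde R$ turns $X^{(u)}$ into a field whose range of dependence is at most $e^{-u}/4+N^5/4L\le e^{-u}/2$. Cauchy–Schwarz in frequency space now gives (e). ∎

It is useful to treat all viscosities as a problem about maxima. Put
$$\Phi_L(h)=m_L\ln\int e^{(X+h)/m_L}\,dy,$$
so that $v_L=-\nabla_x\Phi_L(h_{x,\tau})$. We may assume $m_L>0$. Indeed, at fixed $L$, replacing $T=0$ by a small enough positive value leaves $\Theta$ unchanged and alters $\Phi_L(h)$ arbitrarily little in every moment.

Take an independent Poisson process $(y_i,\zeta_i)$ of intensity $m_L^{-1}e^{-\zeta/m_L}dy\,d\zeta$. Define $\zeta(y_i)=\zeta_i$, set $\zeta=-\infty$ elsewhere, and put $\xi^{(u)}=X^{(u)}+\zeta$. Then
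$$\sup(X+\zeta+h)=\Phi_L(h)+m_L\eta, \tag{4}$$
where $\eta$ is a standard Gumbel variable independent of $X$. The Poisson points in disjoint sets are independent. So Lemma 1(e) gives, for events $A,A'$ determined by $\xi^{(u)}$ on two sets at distance at least $e^{-u}/2$,
$$\mathbb P(A\cap A')\le(\mathbb P(A)\mathbb P(A'))^{3/4},\qquad|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\varepsilon_L . \tag{5}$$

A *$u$-cube* is a cube of side $\rho=e^{-u}$. A *peak* of $\xi^{(u)}$ is a point at which it is larger than at every other point within sup-distance $\rho$. A $u$-cube contains at most one peak. Let $e^{-F_u(x)}$ be the probability that it contains a peak of height above $x$. Let $P_u(x)$ be the probability that $\xi^{(u)}$ exceeds $x$ somewhere in it.

**Lemma 2.** *For $u\le N_*$ and large $L$, the function $F_u$ is convex, increasing and continuously differentiable, and*
$$e^{-F_u}\le P_u\le Ce^{-F_u}.$$

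*Proof.* By the Mecke formula, $e^{-F_u(x)}=\rho^d\int_x^\infty\mathbb E\,\mathcal F(X^{(u)},a)\,da$, where
$$\mathcal F(\phi,a)=\frac1{m_L}\exp\Big(\frac{\phi(0)-a}{m_L}-\int_{[-\rho,\rho]^d}e^{(\phi(y)-a)/m_L}dy\Big). \tag{6}$$
This function is positive and jointly log-concave, so Prékopa's theorem gives the first assertion.

Suppose $x$ is exceeded in a $u$-cube but nowhere at sup-distance between $\rho$ and $2\rho$ from it. Then the maximum over its $\rho$-neighbourhood is a peak. By (5),
$$P_u\le3^de^{-F_u}+5^dP_u^{3/2}.$$
This proves the upper bound when $P_u$ is below a small constant. Monotonicity and continuity extend it to all $x$. The lower bound is immediate. ∎

In particular $F_u(-\infty)\le C$. For $H>C$, let $\vartheta_u(H)$ be the slope of $F_u$ at the point where $F_u=H$. It is nondecreasing in $H$. The next proposition is the reason for definition (1).

**Proposition 3.** (a) *For fixed $u$ and $H$, $\limsup_L\vartheta_u(H)\le1$.*

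(b) *For each $\theta<1$ there is $H_\theta$ such that, for every fixed $r$, we have $\vartheta_r(H_\theta)>\theta$ for large $L$.*

*Proof of (a).* Formula (6) gives $\mathcal F(\phi,a+t)\ge e^{-t/m_L}\mathcal F(\phi,a)$ for $t\ge0$. Hence $\vartheta_u\le1/m_L$, which settles the case $m=1$.

If $m<1$, let $Y$ be the independent component of $X^{(u)}$ given by Lemma 1(d). Write $\sigma^2$ for its variance and $\kappa(y)=\mathbb EY(y)Y(0)/\sigma^2$. Since $\kappa\le\kappa(0)=1$, we have $\mathcal F(\phi+t\kappa,a+t)\ge\mathcal F(\phi,a)$. The Cameron–Martin formula therefore gives
$$\mathbb E\,\mathcal F(X^{(u)},a+t)\ge\mathbb E\big[\mathcal F(X^{(u)},a)\,e^{-tY(0)/\sigma^2-t^2/2\sigma^2}\big].$$
Integrate over $a>x$, where $F_u(x)=H$, and let $t\downarrow0$. We find that $\sigma^2\vartheta_u(H)$ is at most the mean of $Y$ at the peak, conditional on the cube containing a peak above $x$. That event has probability $e^{-H}$. The Gaussian bounds give
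$$\vartheta_u(H)\le\frac{\sqrt{2dr_L}+C+\sqrt{2H}}{\sigma}\le1+o(1).\qquad∎$$

For (b) we show that a small slope would propagate down to the smallest scales, where it is impossible.

**Lemma 4.** *Let $u<u'\le N_*$, $\Delta=u'-u$ and $\sigma^2=\Sigma(u')-\Sigma(u)$. Suppose that $H\ge C$ and $d\Delta+\sigma^2\le H/100$. If $\vartheta_u(H)\le\theta$ with $\theta\in[1/2,1]$, then, with $\theta'=\theta+H^{-1/3}$,*
$$\vartheta_{u'}\big(H-\sqrt H+d\Delta-\theta'^2\sigma^2/2\big)\le\theta' .$$

*Proof.* Define the convex function
$$G(x)=\min_y\Big[F_{u'}(x-y)+\frac{y^2}{2\sigma^2}\Big]-d\Delta ,$$
taking $y=0$ if $\sigma=0$. If $G'(x)=\lambda$, then the minimizer is $y=\lambda\sigma^2$, and
$$F_{u'}'(x-y)=\lambda,\qquad F_{u'}(x-y)=G(x)+d\Delta-\lambda^2\sigma^2/2. \tag{7}$$
We claim that, whenever $H/4\le G(x)\le2H$,
$$F_u(x+1)\ge G(x)-C\ln H, \tag{8}$$
$$F_u(x-1)\le G(x)+C\ln H+d\Delta\,\mathbf 1_{\{\lambda>2\}} . \tag{9}$$

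Let $Y=X_{u'}-X_u$, and call a cube of side $e^{-u'}/\lceil H^2\rceil$ a *cell*. By Lemma 1(b), the oscillation of $Y$ on a cell exceeds $1$ with probability at most $e^{-cH^3}$.

For (8), cover a $u$-cube by $CH^{2d}e^{d\Delta}$ cells. Bounding $F_{u'}$ below by its tangent at $x-y$ gives
$$\mathbb E\,e^{-F_{u'}(x-Y(0))}\le e^{-G(x)-d\Delta}.$$
A union bound and Lemma 2 now give (8).

For (9), let $\pi$ be the probability that $\xi^{(u')}$ exceeds $x-y$ in a cell. Then
$$cH^{-2d}e^{-F_{u'}(x-y)}\le\pi\le Ce^{-F_{u'}(x-y)} .$$
Let $A_i$ be the event that this exceedance occurs in cell $i$ and that $Y\ge y-1$ throughout that cell. Since $y^2/2\sigma^2\le3H$, we have
$$\mathbb P(A_i)\ge H^{-C}e^{-G(x)-d\Delta}.$$
A single cell proves (9) when $\lambda>2$.

If $\lambda\le2$, then (7) gives $F_{u'}(x-y)\ge H/5$, so $e^{d\Delta}\sqrt\pi\le C$. Choose of order $e^{d\Delta}$ cells at mutual distances at least $e^{-u'}/2$. By (5), $\mathbb P(A_i\cap A_j)\le\mathbb P(A_i)\sqrt\pi$ for $i\ne j$. The second moment inequality gives $\mathbb P(\bigcup A_i)\ge ce^{d\Delta}\mathbb P(A_1)$, which proves (9).

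Now suppose that the slope of $G$ at level $H-\sqrt H$ exceeds $\theta'$. Let $H_1\in[H/4,H-\sqrt H]$ be the least level in this interval at which its slope $\lambda$ is at least $\theta'$. Then $\lambda=\theta'$ unless $H_1=H/4$. Apply (9) at level $H_1$ and (8) at level $H+C\ln H$. The corresponding two points are at distance at most $(H-H_1+C\ln H)/\lambda$. Since $F_u'\le\theta$ below level $H$, we obtain
$$H-H_1-C\ln H-d\Delta\,\mathbf 1_{\{\lambda>2\}}\le\frac\theta\lambda\,(H-H_1+C\ln H)+2 .$$
For $\lambda\le2$ this is false, because $(1-\theta/\lambda)(H-H_1)\ge cH^{1/6}$. For $\lambda>2$ it is false, because $H_1=H/4$ and $\theta/\lambda\le1/2$.

So the slope of $G$ at level $H-\sqrt H$ is at most $\theta'$. The lemma follows from (7) and the monotonicity of $\vartheta_{u'}$. ∎

*Proof of Proposition 3(b).* We may assume $\theta\ge1/2$. Fix $\lambda\in(\theta,1)$, and suppose that $\vartheta_r(H_0)\le\theta$ for arbitrarily large $L$. Put
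$$w(u)=H_0+d(u-r)+\Sigma(u)-\Sigma(r),$$
$$\tilde H(u)=H_0+d(u-r)-\tfrac12\lambda^2(\Sigma(u)-\Sigma(r)).$$
By Lemma 1(c), $\tilde H\ge2\delta w$ for large $L$, where $\delta>0$ depends only on $\lambda$.

Choose depths $u_j$ with $w(u_j)=(1+\delta/100)^jH_0$, shortening the last step so that it ends at $N_*$. Define
$$H_j=\tilde H(u_j)-\sum_{i<j}\sqrt{H_i},\qquad\theta_j=\theta+\sum_{i<j}H_i^{-1/3}.$$
Both sums are controlled by geometric series. If $H_0$ is large enough, depending on $\theta$ and $\lambda$ but not on $r$, induction gives
$$\delta w(u_j)\le H_j\le w(u_j),\qquad\theta_j\le\lambda .$$
Lemma 4 therefore applies at every step and gives $\vartheta_{u_j}(H_j)\le\theta_j$.

Let $\sigma^2=\Sigma_{\rm tot}-\Sigma(N_*)=O(N)$. At the last step we obtain, using Lemma 1(c) again,
$$\vartheta_{N_*}\big(\lambda^2\sigma^2/2+\delta'N\big)\le\lambda \tag{10}$$
for some fixed $\delta'>0$.

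In an $N_*$-cube, the supremum of $\zeta$ is $x_0+m_L\eta$, where $x_0$ is deterministic. The expected supremum of $X^{(N_*)}$ there is $O(\sqrt{N\ln N})$. Evaluating $X^{(N_*)}$ at the maximizer of $\zeta$ gives
$$F_{N_*}(x_0+\lambda\sigma^2)\le\lambda^2\sigma^2/2+o(N).$$
For fixed $\lambda'\in(\lambda,1)$, Gaussian concentration and $\mathbb Ee^{\lambda'm_L\eta}\le C$ give
$$F_{N_*}(x_0+x)\ge\lambda'x-\lambda'^2\sigma^2/2-o(N).$$
Take $x=\lambda\sigma^2+\delta'N/2\lambda$. By (10), the left side is at most $\lambda^2\sigma^2/2+\delta'N/2+o(N)$. Hence
$$(\lambda'-\lambda)\,\delta'N/2\lambda\le(\lambda'-\lambda)^2\sigma^2/2+o(N).$$
This is false when $\lambda'-\lambda$ is small. ∎

We next turn this information on slopes into a limit law. From now on $r\ge3$ and $e^r$ is an integer. Choose $a_{r,L}$ with $F_r(a_{r,L})=H_{1/2}$. By Proposition 3, every subsequence has a further subsequence along which, for every $r$,
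$$F_r(a_{r,L}+\cdot)\to f_r\quad\text{locally uniformly}.$$
The functions $f_r$ are nonnegative, nondecreasing and unbounded, and they satisfy
$$f_r(-\infty)\le C,\qquad f_r'\le1,\qquad f_r'\ge\theta\ \text{ wherever }f_r>H_\theta . \tag{11}$$
We remain free to translate each $f_r$, by changing $a_{r,L}$ by a constant.

Let $Q$ be a cube with integer vertices, partitioned into $r$-cubes $B$ of side $\rho=e^{-r}$. For $\varphi\in C(Q)$ put $j(y)=e^{-f_r(-\varphi(y))}$ and $j_B=\sup_Bj$. Define
$$\Lambda(\varphi)=e^{dr}\int_Qj(y)\,dy,\qquad \mathcal E(\varphi)=\sum_B\min\big(j_B,\ r^Aj_B^{3/2}\big)+\sum_{B\text{ touching }\partial Q}j_B ,$$
where $A$ is a large constant.

**Lemma 5.** *Let $\varphi_L\to\varphi$ uniformly, and suppose that $\varphi$ varies by less than $\epsilon\le1$ over sup-distances at most $2\rho/r$. Then every limit point of $\mathbb P(\sup_Q(\xi^{(r)}+\varphi_L)\le a_{r,L})$ lies between $e^{-e^\epsilon\Lambda(\varphi)}-C\mathcal E(\varphi)$ and $e^{-\Lambda(\varphi)}+C\mathcal E(\varphi)$.*

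*Proof.* By monotonicity and continuity we may take $\varphi_L=\varphi$. Write $a=a_{r,L}$.

We first prove a cluster estimate. Fix $x$ and a cube of side $10\rho$. For large $L$,
$$\mathbb P\big(\xi^{(r)}>a+x\text{ at two of its points more than }2\rho/r\text{ apart}\big)\le r^Ae^{-3f_r(x)/2}. \tag{12}$$
Put $r'=r+\ln r$, and let $J$ be the supremum of $|X_{r'}-X_r|$ on this cube. The Gaussian bounds give $\mathbb EJ\le C\ln r$ and $\mathbb Ee^{3J}\le r^C$. Since
$$P_r(a+x)\ge\tfrac12P_{r'}(a+x+2\mathbb EJ),$$
Lemma 2 and Proposition 3(a) at depth $r'$ give
$$F_{r'}(a+x-J)\ge F_r(a+x)-C-2(J+2\mathbb EJ).$$
The two points in (12) lie in non-adjacent $r'$-cubes, and there are $O(r^{2d})$ such pairs of cubes. Conditioning on $X_{r'}-X_r$ and applying (5) proves (12).

Let $\mathcal N(\varphi)$ count the peaks $y\in Q$ with $\xi^{(r)}(y)+\varphi(y)>a$. It is a sum of indicators, one for each $B$, and its mean tends to $\Lambda(\varphi)$. Call $B$ *heavy* if $r^Aj_B^{1/2}>1$. The heavy cubes contribute at most $\mathcal E$ to the limiting mean.

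Apply the Chen–Stein bound [22] to the remaining indicators, taking cubes within sup-distance $3\rho$ as neighbours. That bound controls the difference between the void probability and its Poisson value by three sums.

* The sum of products of means over neighbours is at most $C\mathcal E+o(1)$.
* The sum of joint means over distinct neighbours is at most $C\mathcal E+o(1)$, by (12), since distinct peaks are more than $\rho$ apart.
* The sum of the mean absolute changes in each expectation on conditioning on the non-neighbours tends to zero, by (5).

Thus $\mathbb P(\mathcal N(\varphi)=0)$ is within $C\mathcal E+o(1)$ of $e^{-\Lambda}$. This gives the upper bound.

For the lower bound, the probability of an exceedance in a heavy or boundary cube is at most $C\mathcal E+o(1)$. Suppose instead that $\xi^{(r)}(y)+\varphi(y)>a$ for some $y$ in another cube $B$. Outside the event (12), with $x=-\sup_B\varphi$, all nearby points above $a+x$ lie within $2\rho/r$ of $y$. The highest of them is a peak counted by $\mathcal N(\varphi+\epsilon)$. Finally, (11) gives $\Lambda(\varphi+\epsilon)\le e^\epsilon\Lambda(\varphi)$ and $\mathcal E(\varphi+\epsilon)\le C\mathcal E(\varphi)$. ∎

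The next lemma identifies the Poisson intensity without further knowledge of $f_r$. It uses the barrier and second moment technique of [23], in the same spirit as the passage from tail bounds to convergence in [11].

**Lemma 6.** *The functions $f_r$ can be translated so that, for all $Q$ and $h\in C(Q)$, as $r\to\infty$,*
$$\Lambda(\gamma\mathsf X_r+h)\to\int_Qe^h\,dM^0,\qquad\mathcal E(\gamma\mathsf X_r+h)\to0\qquad\text{in probability}.$$

*Proof.* If $\gamma=0$, translate so that $f_r(0)=dr$. By (11), $f_r(-h)=dr-h+o(1)$, and both assertions follow.

Let $\gamma>0$. Put $\mu=\gamma_c-\gamma$ and
$$Z_u(y)=\gamma_cu-\mathsf X_u(y)-h(y)/\gamma,\qquad w_r(z)=\exp\big(\gamma_cz-f_r(\gamma z-\gamma\gamma_cr)\big).$$
Then $e^{dr}j=e^{dr-\gamma_cZ_r}w_r(Z_r)$. Weighting by $e^{dr-\gamma_c(Z_r-Z_0)}$ makes $Z_\cdot(y)$ a standard Brownian motion.

The density of Brownian motion killed at $-K$ is
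$$p_t^K(x,z)=(2\pi t)^{-1/2}e^{-(z-x)^2/2t}\big(1-e^{-2(x+K)(z+K)/t}\big).$$
Define
$$W^K_{u,r}(x)=\int_{-K}^\infty p^K_{r-u}(x,z)\,w_r(z)\,dz,\qquad \beta(x)=\begin{cases}1-e^{-2\mu x},&\mu>0,\\x,&\mu=0.\end{cases}$$
Translate $f_r$ so that $W^1_{0,r}(0)=\beta(1)$. This is possible for large $r$, because translation moves this integral continuously from $0$ to at least $ce^{dr}$.

*The endpoint.* By (11), $(\ln w_r)'\ge\mu$. In particular $w_r$ and $W^K_{u,r}$ are nondecreasing. For small $\epsilon>0$, restricting the normalizing integral to $[\epsilon r-1,\epsilon r]$ shows that $f_r(\gamma\epsilon r-\gamma\gamma_cr)\to\infty$. So (11) also gives $(\ln w_r)'\le\mu+o(1)$ on $[\epsilon r,\infty)$.

Fix $u$, $K$ and $x>-K$, and let $\pi_r$ be the probability measure proportional to $p^K_{r-u}(x,z)w_r(z)dz$. The logarithmic derivative of its density shows that $z/r\to\mu$ under $\pi_r$, with bounded exponential moments. Since $w_r$ is nondecreasing, comparison with the case of constant $w_r$ gives
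$$\pi_r(z\le r^{1/3})\le Cr^{-1/3}. \tag{13}$$
For $z>r^{1/3}$, the ratio $p^K_{r-u}(x,z)/p^1_r(0,z)$ is at most $Ce^{Cz/r}$. When also $z/r\to\mu$, it tends to $e^{\mu x-\mu^2u/2}\beta(x+K)/\beta(1)$. Consequently
$$W^K_{u,r}(x)\to e^{\mu x-\mu^2u/2}\beta(x+K). \tag{14}$$

Fix $K>1+\|h\|_\infty/\gamma$; constants may now depend on $K$, $h$ and $Q$. The Markov property and the monotonicity of $W^K_{s,r}$ give
$$W^K_{s,r}(x)\int_x^{x+1}p^K_s(0,z)\,dz\le W^K_{0,r}(0)\le C.$$
Hence, for $1\le s\le r$ and $0\le x\le\frac32\gamma_cs$, with $W^K_{r,r}=w_r$,
$$e^{-\gamma_cx}W^K_{s,r}(x)\le Cs^{3/2}e^{-\gamma_cx/4}. \tag{15}$$

*The conditional mean.* Let $\Lambda^K$ be the integral $\Lambda$ restricted to points whose path $Z$ stays above $-K$ up to time $r$. Let $\mathcal G_u$ be generated by the layers of depth at most $u$. By (14), as $r\to\infty$,
$$\mathbb E[\Lambda^K\mid\mathcal G_u]\to\int_Q\mathbf 1_{\{\min_{s\le u}Z_s>-K\}}\,e^{h+\gamma\mathsf X_u-\gamma^2u/2}\,\beta(Z_u+K)\,dy .$$
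The event that no path in $Q$ ever reaches $-K$ has probability tending to one as $K\to\infty$. On this event $\Lambda^K=\Lambda$, and the last integral tends to $\int_Qe^hdM^0$ as $u\to\infty$. Both statements follow from the facts on chaos recalled above.

*Concentration.* Call a point *good* if $s^{1/4}\le Z_s\le\frac32\gamma_cs$ for all $s\in[u,r]$. Under the law weighted by the integrand of $\Lambda^K$, the endpoint has law $\pi_r$ (with starting time $0$). Given the endpoint, $Z+K$ is a three-dimensional Bessel bridge.

Such a bridge is dominated by its chord plus the modulus of a three-dimensional Brownian bridge. Since $\mu<\gamma_c$, this controls the upper constraint. By (13) and monotonicity in the endpoints, the lower constraint need only be checked for a bridge from $0$ to $r^{1/3}$. Each half of that bridge has bounded density with respect to a Bessel process started from the corresponding end. A Bessel process from $0$ eventually stays above $s^{1/4}+K$. One started from $r^{1/3}$ reaches $r^{1/4}+K$ with probability $O(r^{-1/12})$. Thus the expected contribution of the bad points tends to zero as $r\to\infty$ and then $u\to\infty$.

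Let $D(y)$ be the integrand of $\Lambda^K$ restricted to good points. Then $\mathbb ED(y)\le C$, and (15) gives, for $u\le s\le r$,
$$\mathbb E[D(y)\mid\mathcal G_s]\le e^{ds}\epsilon_s,\qquad\epsilon_s=Cs^{3/2}e^{-\gamma_cs^{1/4}/4}.$$
The variables $D(y)$ and $D(y')$ are conditionally independent given $\mathcal G_s$ whenever $|y-y'|\ge e^{-s}$. Integrating over their distance yields
$$\mathbb E\operatorname{Var}\Big(\int_QD\ \Big|\ \mathcal G_u\Big)\le C\int_u^\infty\epsilon_s\,ds+C\epsilon_r .$$
So $\Lambda^K-\mathbb E[\Lambda^K\mid\mathcal G_u]\to0$ in mean, in the same order of limits. This proves the first assertion.

*The error term.* We may work on the event that no path reaches $-K$ and that $0\le Z_r\le3\gamma_cr$ on $Q$. Let $y$ be the centre of $B$, and let $\omega$ be the oscillation of $\gamma\mathsf X_r+h$ on $B$. By (11), $j_B\le e^\omega j(y)$.

Condition on $Z_r(y)=z\in[0,3\gamma_cr]$. The increments of $\mathsf X_r$ on $B$ then have bounded mean and gradient variance at most $Ce^{2r}$. So $\omega$ has bounded exponential moments. The event $\mathcal A$ that the path at $y$ stays above $-K$ has conditional probability at least $c/r$. Hölder's inequality gives
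$$\mathbb E[e^{2\omega}\mathbf 1_{\mathcal A}\mid z]\le Cr^{1/10}\,\mathbb P(\mathcal A\mid z).$$
For $z\le r^{1/3}$ we use (13). For larger $z$, (15) and monotonicity give $j(y)\le Ce^{-cr^{1/3}}$. The boundary cubes form a fraction $O(e^{-r})$ of all cubes. The expectation of $\mathcal E$ on our event is therefore at most
$$Cr^{1/10}\big(r^{-1/3}+r^Ae^{-cr^{1/3}}+e^{-r}\big)\to0.\qquad∎$$

We can now return to the Burgers equation.

*Proof of Theorem 1.* The gradient of $\mathsf X_r$ on $Q$ is $O(e^r\sqrt r)$ in probability. So Lemma 5 applies to $\gamma\mathsf X_r+h$ with $\epsilon\to0$. Lemmas 1(a), 5 and 6 give
$$\lim_{r\to\infty}\limsup_L\Big|\mathbb P\big(\sup_Q(\xi^{(0)}+h)\le a_{r,L}\big)-\mathbb Ee^{-\int_Qe^hdM^0}\Big|=0 .$$
Define $a_L$ by
$$\mathbb P\big(\sup_{[0,1]^d}\xi^{(0)}\le a_L\big)=\mathbb Ee^{-M^0([0,1]^d)}.$$
Taking $h$ constant shows that $\lim_r\limsup_L|a_{r,L}-a_L|=0$. We may thus replace $a_{r,L}$ by $a_L$. The limit does not depend on the subsequence, so it holds along the whole sequence.

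Proposition 3(b) at depth zero now gives, for large $L$,
$$P_0(a_L+x)\le Ce^{-x/2}\qquad(x\ge0).$$
Summing over unit cubes shows that $\sup_y(\xi^{(0)}(y)-a_L-|y|)$ has a uniformly exponential upper tail. Together with Lemma 1(a), this allows us to restore $X^+$, remove $X^{\rm aux}$ and let $Q$ increase to $\mathbb R^d$. If continuous functions $h_L\le C-c|y|^2$ converge locally uniformly to $h$, then (4) gives
$$\mathbb E\exp\big(-e^{(\Phi_L(h_L)-a_L)/m_L}\big)\to\mathbb E\exp\Big(-\int e^h\,dM\Big). \tag{16}$$
The same tail bound shows that the integral on the right is almost surely finite.

Given finitely many continuous $h_i\le C-c|y|^2$, apply (16) to
$$h_L=m_L\ln\sum_ie^{(h_i-x_i)/m_L}.$$
For $m>0$ this gives convergence of the joint Laplace transforms of the variables $e^{(\Phi_L(h_i)-a_L)/m_L}$. For $m=0$ it gives convergence of the joint distribution functions of $\Phi_L(h_i)-a_L$. For $0<m<1$ the Poisson process satisfies
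$$\mathbb E\Big[e^{-\sum_ie^{z_i/m}\phi(y_i)}\ \Big|\ M\Big]=e^{-\Gamma(1-m)\int\phi^m\,dM}.$$
So in every case $(\Phi_L(h_i)-a_L)_i$ converges in law to $(\Psi(h_i))_i$, up to a common deterministic constant.

The upper tail bound and (4) show that $(\Phi_L(h)-a_L)_+$ has bounded moments. Since $\Phi_L(h)$ is a convex function of a Gaussian field, its distribution function is log-concave. Tightness then gives a uniformly exponential lower tail. Hence all moments converge.

The function $\Phi_L(h_{x,\tau})+|x|^2/2\tau$ is convex in $x$. Its gradient is therefore bounded on both sides by difference quotients. The limiting function is almost surely differentiable at each fixed point, because for $m=0$ the maximizer is almost surely unique. This proves $v_L\to U_{g,m}$, with all moments.

Given $M$, the law of $\Psi(h)-\ln\int e^hdM$ depends only on $m$. Thus
$$\mathbb E\Psi(h)=\mathbb E\ln\int e^h\,dM+\text{const}. \tag{17}$$
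For bounded continuous $f$, the averaged Gibbs expectation of $f$ is the derivative at zero of the convex function $\epsilon\mapsto\mathbb E\Phi_L(h_{0,1}+\epsilon f)$. Passing to the limit and using (17) proves (2).

To compute the energy, split off the layers of depth in $[0,s]$. This shows that the measure
$$e^{(d+\gamma^2/2)s-\gamma\mathsf X_s(0)}M(e^{-s}\,\cdot)$$
has the law of $M$. By (17),
$$\mathbb E\Psi(h_{0,\tau})=\tfrac d2(1+g)\ln\tau+\text{const}.$$
The function $\Psi=\Psi(h_{x,\tau})$ satisfies, almost everywhere when $m=0$,
$$\partial_\tau\Psi=\tfrac12|\nabla\Psi|^2+\tfrac m2\Delta\Psi+\frac{md}{2\tau}. \tag{18}$$
The field $U_{g,m}$ is stationary in $x$, being a limit of stationary fields. It has mean zero by reflection symmetry. Taking expectations in (18), tested against a smooth function, gives
$$\mathbb E|U_{g,m}(x,\tau)|^2=d(1+g-m)/\tau .$$
Every sequence $(g_L,m_L)$ has a convergent subsequence, so (3) follows, uniformly in $T$. ∎

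*Proof of Theorem 2.* By (18), the field $U_{g,0}$ determines $\Psi(h_{x,\tau})$ up to an additive constant. As $\tau\downarrow0$, this function tends to $z_i$ at $x=y_i$ and to $-\infty$ elsewhere. So the field determines the Poisson points, up to a common shift of their heights. By the law of large numbers it determines $M$ up to a factor.

If $B$ is a fixed ball, then, as $|x|\to\infty$,
$$\frac1{\sqrt{2\ln|x|}}\ln\frac{M(x+B)}{M(B)}$$
converges in law to a centred Gaussian of variance $\gamma^2$. Indeed, $M^0$ is stationary, and $\mathsf X^+$ has stationary increments with $\mathbb E\,\mathsf X^+(x)^2\sim2\ln|x|$. This limit is unaffected by rescaling. Together with Theorem 1, this proves part 1.

Let $\mathcal D(s)=\int_{|k|\ge e^{-s}}S(k)\,dk$. Then $\mathcal D'$ is continuous, $\mathcal D'(s)\sim\ell(e^s)$, and
$$q(N):=2d\,T_c(e^N)^2=\sup_{r\ge1}\frac{\mathcal D(N)-\mathcal D(N-r)}r,\qquad g_L\sim\frac{\mathcal D'(N)}{q(N)} .$$
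Suppose that $\mathcal D'$ is regularly varying of index $\alpha-1$. If $\alpha>0$, Karamata's theorem and uniform convergence give
$$q(N)\sim\frac{\mathcal D'(N)}\alpha\sup_{0\le x<1}\frac{1-x^\alpha}{1-x}=\frac{\mathcal D'(N)}{\min(\alpha,1)} .$$
If $\alpha\le0$, the choice $r=N$ gives $q(N)/\mathcal D'(N)\to\infty$. This proves part 2.

Finally, suppose that $\mathcal D'/q\to g\in(0,1)$. Since $q(N)\ge c/N$, we have $\mathcal D(N)\to\infty$. For large $N$, the supremum defining $q(N)$ is attained at some $r>1$; put $s=N-r$. The first-order condition gives $\mathcal D'(s)=q(N)$. Also $q(s)\le q(N)$, since otherwise the averaging interval could be extended with profit.

Hence $\mathcal D'(s)\ge q(s)$, which forces $s$ to be bounded above. Therefore $q(N)\sim\mathcal D(N)/N$, and so $N\mathcal D'(N)/\mathcal D(N)\to g$. The converse half of Karamata's theorem gives part 3. ∎

We close by comparing these results with the two cases treated in [5]. If $\ell(L)\to\ell_\infty\in(0,\infty)$, at any rate, then $T_c(L)\to T_c=\sqrt{\ell_\infty/2d}$. For fixed $T\ge T_c$ the limit has $(g,m)=(T_c^2/T^2,1)$, and for $T<T_c$ it has $(g,m)=(1,T/T_c)$. Thus the averaged Gibbs measure (2) is the same at all temperatures below $T_c$, and
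$$t\,\mathbb E|v|^2\to\begin{cases}d\,T_c^2/T,&T\ge T_c,\\ d\,(2T_c-T),&T\le T_c.\end{cases}$$
For $d=1$ and $\ell_\infty=2$ these are the freezing statement and the energy formulas of [5].

For $n>1$, and in Kida's case, we have $g=0$ and $T_c(L)^2\sim\operatorname{Var}V/(2d\ln L)$. Formula (3) becomes
$$t\,\mathbb E|v|^2=d\,(T_c(L)-T)_++o(\Theta).$$
For $d=1$ this is, to leading order, the finite-viscosity version of Kida's law proposed in [5].

The line between these two cases also gives a new meaning to the high-temperature phase of the logarithmic model. By (2), its averaged Gibbs measure at temperature $T_c/\sqrt g$ is, after rescaling, the one-point law of the *inviscid* velocity in class $g$. The higher cumulants, duality relations and shock statistics discussed in [5] are not addressed here.

---

[1] J. Bec and K. Khanin, Phys. Rep. **447** (2007) 1.

[2] S. Kida, J. Fluid Mech. **93** (1979) 337.

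[3] S. N. Gurbatov, S. I. Simdyankin, E. Aurell, U. Frisch and G. Tóth, J. Fluid Mech. **344** (1997) 339.

[4] S. A. Molchanov, D. Surgailis and W. A. Woyczyński, Commun. Math. Phys. **168** (1995) 209.

[5] Y. V. Fyodorov, P. Le Doussal and A. Rosso, EPL **90** (2010) 60004.

[6] T. Madaule, R. Rhodes and V. Vargas, Ann. Appl. Probab. **26** (2016) 643.

[7] J. Ding, R. Roy and O. Zeitouni, Ann. Probab. **45** (2017) 3886.

[8] A. Bovier and I. Kurkova, Ann. Inst. H. Poincaré Probab. Statist. **40** (2004) 481.

[9] A. Bovier and L. Hartung, ALEA **12** (2015) 261.

[10] M. Fels and L. Hartung, arXiv:1912.13184.

[11] P. Maillard and O. Zeitouni, arXiv:1307.3583.

[12] Z. Xie, arXiv:2606.19207.

[13] G. Menon and R. L. Pego, Commun. Math. Phys. **273** (2007) 177.

[14] B. Duplantier, R. Rhodes, S. Sheffield and V. Vargas, Ann. Probab. **42** (2014) 1769.

[15] E. Powell, arXiv:2006.13767, Section 2.

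[16] J. Barral, X. Jin, R. Rhodes and V. Vargas, Commun. Math. Phys. **323** (2013) 451.

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[18] A. Prékopa, Acta Sci. Math. (Szeged) **34** (1973) 335.

[19] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[20] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).

[21] I. A. Ibragimov and Y. A. Rozanov, *Gaussian Random Processes* (Springer, 1978).

[22] R. Arratia, L. Goldstein and L. Gordon, Ann. Probab. **17** (1989) 9.

[23] N. Berestycki, Electron. Commun. Probab. **22** (2017) no. 27; H. Lacoin, arXiv:2209.06683.
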